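\documentclass[a4paper,11pt]{article}
\usepackage[hmargin=1.3in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PI}{\mathsf{\Pi}}
\newcommand{\LA}{\mathsf{\Lambda}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Sr}{\mathcal{S}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Ef}{\mathcal{E}}
\newcommand{\PO}{\mathsf{PO}}
\newcommand{\ID}{\mathsf{ID}}
\newcommand{\RAND}{\mathsf{RAND}}
\newcommand{\LCL}{\mathsf{LCL}}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\alph*)}

\begin{document}

\begin{center}
{\Large\textbf{Local Approximability Is Uncomputable}}
\end{center}
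\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
For many classical graph problems, the best approximation ratio of a local algorithm (a constant-time distributed algorithm) is known exactly. We prove that in general this ratio cannot be computed from the definition of the problem, not even to within a constant factor.

The result holds for \emph{simple $\PO$-checkable packing problems} on graphs of maximum degree $3$. In such a problem we seek a largest feasible set of nodes, subsets of feasible sets are feasible, and feasibility can be verified locally in an anonymous network. From a Turing machine $M$ and a number $\alpha$ we construct a problem of this kind with the following gap. If $M$ halts, a deterministic local algorithm finds an \emph{optimal} solution using only a port numbering and an orientation. If $M$ does not halt, no algorithm finds an $\alpha$-approximation in $o(\log n)$ rounds, even with unique identifiers and private random bits.

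It follows that no sound and effective method of proving lower bounds for local approximation is complete, even up to a constant factor.

The proof rests on a local algorithm for \emph{certified approximate agreement}. It reaches any prescribed precision with a certificate whose size does not depend on the precision. On high-dimensional expanders, the certificate guarantees that most neighbours agree.

\section{Introduction}

We ask how well a graph problem can be approximated in a constant number of communication rounds, and whether the answer can be derived from the definition of the problem. We consider three models, in increasing order of strength.
\begin{itemize}[leftmargin=5em]
\item[($\PO$)] \emph{Anonymous networks.} Algorithms are deterministic. Nodes have no names, but the edges at each node are numbered and every edge has a direction.
\item[($\ID$)] \emph{Unique identifiers.} Algorithms are deterministic, and nodes have distinct names of $O(\log n)$ bits.
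\item[($\RAND$)] \emph{Randomised algorithms.} In addition to its name, each node knows the number $n$ of nodes and has a private source of random bits.
\end{itemize}
We will see that the best ratio is uncomputable in all three models, and that one construction covers them all.

\subsection{Local Approximation}

An algorithm is \emph{local} if its running time is bounded independently of $n$. For the classical problems on graphs of maximum degree $\Delta\ge2$, the power of deterministic local algorithms is completely understood \cite{czygrinow,lenzen,survey,ghs}. With $\Delta'=2\lfloor\Delta/2\rfloor$, the best ratio is
\begin{enumerate}[label=(\roman*),noitemsep]
\item $2$ for vertex covers and edge covers,
\item $\Delta'+1$ for dominating sets,
\item $4-2/\Delta'$ for edge dominating sets,
\item infinite for independent sets and matchings.
\end{enumerate}
These numbers are the same in $\PO$ and in $\ID$. G\"o\"os, Hirvonen, and Suomela~\cite{ghs} explained why: the two models achieve the same ratios for every simple $\PO$-checkable problem on a lift-closed family of bounded-degree graphs. To prove a lower bound it is therefore enough to defeat anonymous algorithms, and in the examples above small symmetric graphs do so.

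This raises the hope that the best ratio can be found mechanically. On directed cycles it can: Boudier et al.~\cite{boudier} give an efficient procedure that takes a local optimisation problem and a ratio, and returns the deterministic and the randomised round complexity. They propose extending the classification to richer families of graphs.

\subsection{Undecidability}

For exact problems, the limits of such a programme are known. Naor and Stockmeyer~\cite{naor} used grids to prove that constant-time solvability of locally checkable labelling ($\LCL$) problems is undecidable. This was recently extended to trees of maximum degree $3$~\cite{trees}.

These theorems do not settle the approximability of packing problems. An algorithm for an $\LCL$ problem is wrong as soon as one node is wrong. An algorithm for a packing problem can drop the nodes near its mistakes, and if the mistakes are rare it loses almost nothing. Moreover, trees and grids can be cut into small pieces in $O(\log^*n)$ rounds by removing few edges~\cite{czygrinow}, and each piece can then be solved by brute force. We need a reduction in which a non-halting machine forces every fast algorithm to fail on a \emph{constant fraction} of the network.

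\subsection{Main Result}

We use the terminology of~\cite{ghs}. A \emph{simple $\PO$-checkable problem} specifies, for each graph, which sets of nodes are feasible. It does so by means of a \emph{verifier}: a local $\PO$-algorithm that accepts at all nodes exactly when the given set is feasible. We call it a \emph{packing problem} if the empty set is feasible, every subset of a feasible set is feasible, and the goal is to find a feasible set of maximum size.

\begin{thm}[Main Theorem]\label{thm:main}
Given a Turing machine $M$ and an integer $\alpha\ge1$, one can compute the verifier of a simple $\PO$-checkable packing problem $\PI$ on graphs of maximum degree $3$ with the following properties.
\begin{itemize}
\item If $M$ halts, a local $\PO$-algorithm finds an optimal solution of $\PI$ on every such graph.
\item If $M$ does not halt, no $\RAND$-algorithm with running time $o(\log n)$ finds an $\alpha$-approximation of $\PI$, either in expectation or with a constant positive probability.
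\end{itemize}
\end{thm}

The graphs carry no input labels, and feasibility does not depend on the port numbering. A set is feasible for $\PI$ as soon as its subsets of size at most two are, so $\PI$ is a maximum independent set problem in a locally defined conflict graph. The time bound is the best possible, since every problem of this class has an approximation scheme with $O(\log n)$ rounds (Section~\ref{ssec:packing}).

\subsection{Applications}

The \emph{local approximability} of a problem in a model is the infimum of the ratios that local algorithms achieve in that model; it may be infinite.

\begin{thm}\label{thm:appl}
The following hold for simple $\PO$-checkable packing problems on graphs of maximum degree $3$, and for all integers $\alpha\ge1$.
\begin{enumerate}
\item In each of $\PO$, $\ID$, and $\RAND$, local approximability cannot be computed to within a factor $\alpha$. In $\PO$ and $\ID$ this remains true on graphs of girth at least $g$, for every fixed $g$.
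\item Fix a sound proof system whose theorems are recursively enumerable. There is a problem that has no $\alpha$-approximation in $o(\log n)$ rounds of $\RAND$, but for which the system cannot even prove that no local $\PO$-algorithm is optimal.
\item Let $F$ be a computable function. There is a problem $\PI$ that a local $\PO$-algorithm solves optimally, but for which no $\ID$-algorithm finds an $\alpha$-approximation in $F(\PI)$ rounds.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Apply Theorem~\ref{thm:main} with ratio $\alpha'=\alpha^2+1$. The estimate would be at most $\alpha$ if $M$ halts and larger than $\alpha$ otherwise.

The family $\Ff$ of graphs of maximum degree $3$ and girth at least $g$ is closed under lifts. If a local $\ID$-algorithm has ratio $\alpha'$ on $\Ff$, then so does a local $\PO$-algorithm, by~\cite[Theorem~1]{ghs}. Every graph of maximum degree $3$ has a $j$-fold lift in $\Ff$ for some $j$. On the lift, the $\PO$-algorithm outputs the preimage of its original output. A set is feasible exactly when its preimage is, so the optimum grows by a factor of at least $j$. Hence the algorithm has ratio $\alpha'$ on all graphs of maximum degree $3$, and $M$ halts.

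(b) Otherwise we could enumerate the non-halting machines by searching for proofs.

(c) Suppose not, and let $\PI$ be constructed from $M$ and $\alpha$. For each $n$ there are finitely many deterministic algorithms with running time $F(\PI)$ on $n$-node graphs. Search for an $n$ for which none of them has ratio $\alpha$. If $M$ halts, there is no such $n$, by our supposition. If $M$ does not halt, there is one, because $\RAND$-algorithms may depend on $n$. Again we have enumerated the non-halting machines.
\end{proof}

\subsection{Overview}

The proof has the following steps.
\begin{enumerate}
\item Section~\ref{ssec:loops}: The machine $M$ is turned into a loop $\ell$ in a fixed polyhedron $K$. We regard $\ell$ as a map from the boundary of a square to $K$. It extends to the whole square exactly when $M$ halts.
\item Section~\ref{ssec:labelling}: We define a labelling problem on networks made of triangles. Each node receives a position in the square and outputs a position in $K$, following $\ell$ on the boundary. The labels also contain a certificate, whose intended meaning is that few triangles have outputs far apart.
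\item Section~\ref{ssec:upper}: If $\ell$ extends, the nodes run approximate agreement on their inputs and then apply the extension.
\item Section~\ref{ssec:lower}: On a high-dimensional expander the certificate cannot be forged. Most outputs of a fast algorithm with few errors are then close to one point, which depends continuously on the input distribution. This yields an extension of $\ell$.
\item Section~\ref{sec:main}: We convert the labelling problem into a packing problem and amplify the gap.
\end{enumerate}

The difficulty is in step (c). There is no computable bound on how quickly the extension varies, and hence none on the precision of agreement that it requires. The certificate has to be designed before this precision is known.

The homogeneous graphs of~\cite{ghs} show what has to be excluded. Their nodes are ordered so that almost every node has half of its neighbours above it and half below. All values are distinct, and yet hardly any node is pulled up or down. This cannot happen if the other two corners of a random triangle at a node are nearly independent. A balanced node would then be the middle corner of about half of its triangles, whereas only a third of all corners are middle corners. This count involves no scale, and our certificate is a quantitative form of it. A node at which independence fails can prove so with a colouring of constant size.

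\subsection{Discussion}

The closest earlier undecidability result with a gap is due to Bowen, Chapman, Lubotzky, and Vidick~\cite{bclv,bcv}. In refuting the Aldous--Lyons conjecture, they show that one cannot approximate how well finite graphs can pass a given local test. Their tests inspect short cycles, and halting is witnessed by a \emph{graph}. A version of Theorem~\ref{thm:appl}(a) for $\RAND$ can presumably be derived from their work, with halting machines corresponding to hard problems. In Theorem~\ref{thm:main}, halting is witnessed by an \emph{anonymous algorithm}. This is what gives the statements about $\PO$ and $\ID$, as well as parts (b) and (c). Our proof does not use their theorem.

Several ingredients come from elsewhere. Gafni and Koutsoupias~\cite{gafni} and Herlihy and Rajsbaum~\cite{herlihy} used the contractibility of loops to prove that wait-free solvability is undecidable. Our lower bound is a two-dimensional version of an argument of G\"o\"os and Suomela~\cite{bipartite}, which combines continuity, concentration, and expansion. The smoothing step is a form of total variation denoising~\cite{rof}. We analyse it by a non-linear variant of Garland's method~\cite{garland}; see Kun~\cite{kun} for a related robust use of local spectral conditions. The passage to a packing problem follows Feige et al.~\cite{fglss}, with the labelled neighbourhoods of Dinur's powering step~\cite{dinur}.

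Our lower bound does not cover shared randomness. For randomised algorithms it also needs graphs with short cycles, and we leave the case of large girth open.

\section{Models and Problems}

\subsection{Models}

Graphs are finite and simple. Computation proceeds in synchronous rounds, with no limit on local computation or message size. A $\PO$-algorithm must work for every port numbering and orientation. As in~\cite{ghs}, identifiers are taken from $\{1,\dots,s(n)\}$ for a fixed superlinear polynomial $s$. They induce a port numbering and an orientation, so each of our models can simulate the previous one.

A $\RAND$-algorithm may output an infeasible set. Such an output counts as a failure, and as size zero when we take expectations.

\subsection{Packing Problems}\label{ssec:packing}

On graphs of bounded degree, a verifier with running time $t$ is a finite table. This table is the description of the problem.

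The $O(\log n)$ upper bound mentioned above is standard. Linial and Saks~\cite{linial} construct, in $O(\log n)$ rounds, clusters of weak diameter $O(\log n)$ at pairwise distance more than $2t$, such that each node is clustered with probability at least $1-\epsilon$. Let each cluster choose a largest feasible set among its own nodes. The union is feasible, because no node of the verifier sees two clusters. The part of an optimal solution inside a cluster is feasible, so the expected size is at least $1-\epsilon$ times the optimum.

\section{Certified Agreement}

In this section we define the labelling problem and state its two properties. The objects $K$, $Y$, $R$, $\eta$, and $D$ introduced below are fixed once and for all. They depend on neither $M$ nor $\alpha$.

\subsection{Loops}\label{ssec:loops}

We use the Novikov--Boone theorem in the following form. It is obtained by triangulating the presentation complex of a finitely presented group whose word problem encodes the halting problem~\cite[Chapter~12]{rotman}.

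\begin{thm}\label{thm:loops}
There is a finite simplicial complex $K$ and a computable map that sends each Turing machine $M$ to a closed edge path in $K$, which is contractible if and only if $M$ halts.
\end{thm}

Realise $K$ in a Euclidean space, with integer vertices and with norm $\|\cdot\|$. A compact polyhedron is a retract of one of its neighbourhoods~\cite[Appendix]{hatcher}. After scaling by an integer, we may assume that the set $K^+$ of points within distance $4$ of $K$ retracts onto $K$. Fix a finite set $Y\subseteq K$ of rational points such that every point of $K$ is within distance $1$ of $Y$. Let $R\ge1$ be an integer upper bound on the diameter of $K$, and put
\[
\eta=\frac1{100R^2}.
\]

Let $Q=[-1,1]^2$. We parametrise a closed edge path as a piecewise linear map $\ell\colon\partial Q\to K$ with rational breakpoints, and call it a \emph{loop}. It is contractible exactly when it extends to a continuous map $Q\to K$. From $\ell$ we can compute an integer $L\ge1$ such that
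\[
\|\ell(p)-\ell(p')\|\le L\|p-p'\|_\infty\qquad\text{for all }p,p'\in\partial Q.
\]
Set $q=3L/\eta$. The \emph{grid} consists of the points of $Q$ whose coordinates are multiples of $1/q$.

\subsection{Triangle Systems}

A \emph{triangle system} $\Sr$ consists of finitely many \emph{points} and \emph{triangles}. Each triangle has three \emph{corners}, numbered $1,2,3$, and each corner is attached to a point. We allow parallel triangles, and several corners of one triangle at the same point. The \emph{degree} of a point is the number of corners attached to it, and these corners are numbered by \emph{ports}. Points that share a triangle are neighbours, and distances refer to this relation. A $\PO$-algorithm on $\Sr$ is a deterministic algorithm that uses only the port and corner numbers.

For a point $v$, choose a corner at $v$ uniformly at random, and let $u$ and $w$ be the points at the other two corners of its triangle, in random order. We write $\E_v$ for the expectation over this choice. If $v$ has degree zero, all such expectations are $0$.

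\begin{definition}
Let $f$ be any colouring of the points. A point $v$ is \emph{mixing under $f$} if
\begin{equation}\label{eq:mix}
\E_v[\varphi(u)\varphi(w)]\le\bigl(\E_v\,\varphi(u)\bigr)^2+\eta
\end{equation}
for every function $\varphi$ from points to $[-1,1]$ that is constant on each colour class.
\end{definition}

This property depends only on the pairs of colours that $v$ sees in its triangles. Thus $v$ can test it in one round without identifiers.

Let $\pi$ be the probability distribution on points that is proportional to the degree.

\begin{thm}[\cite{lsv,ko,oppenheim}]\label{thm:hdx}
There is an integer $D\ge3$ and an infinite family $\Ef$ of triangle systems, with all degrees between $1$ and $D$, that have the following properties.
\begin{enumerate}
\item Every point is mixing under every colouring.
\item Every function $\varphi$ from points to a Euclidean space, with mean $\bar\varphi=\sum_v\pi(v)\varphi(v)$, satisfies
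\begin{equation}\label{eq:poincare}
\sum_v\pi(v)\|\varphi(v)-\bar\varphi\|^2\le\sum_v\pi(v)\,\E_v\|\varphi(u)-\varphi(v)\|^2.
\end{equation}
\end{enumerate}
\end{thm}

This is a restatement of the existence of high-dimensional expanders. For every $\eta>0$, Lubotzky, Samuels, and Vishne~\cite{lsv} and Kaufman and Oppenheim~\cite{ko} construct arbitrarily large connected two-dimensional complexes of bounded degree in which the random walk on each vertex link has second largest eigenvalue at most $\eta$. This gives (a). By Oppenheim's theorem~\cite{oppenheim}, the walk that moves from $v$ to $u$ then has second largest eigenvalue at most $\eta/(1-\eta)\le1/2$. This gives (b).

If $\Sr\in\Ef$ has $n$ points, then $1/(Dn)\le\pi(v)\le D/n$ for all $v$.

\subsection{The Labelling Problem}\label{ssec:labelling}

Fix a loop $\ell$. An instance of the problem $\LA_\ell$ is \emph{any} triangle system of degree at most $D$ in which each point $v$ has a grid point $x(v)$ as its input. The \emph{label} of $v$ consists of
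\begin{itemize}[noitemsep]
\item a \emph{position} $y(v)\in Y$,
\item a \emph{colour} $f(v)\in\{1,\dots,(2D+1)^2\}$,
\item for each corner at $v$, a \emph{charge}, which is a multiple of $\eta$ in $[-5,5]$.
\end{itemize}
A triangle is \emph{flat} if the inputs of its points differ by at most $1/q$ in each coordinate. It is \emph{torn} if two of its points have positions at distance more than $3$. The charge of a triangle is the sum of the charges of its corners.

\begin{definition}
A point $v$ is \emph{happy} if the following hold.
\begin{enumerate}[label=(H\arabic*),leftmargin=3.5em]
\item If $x(v)\in\partial Q$, then $\|y(v)-\ell(x(v))\|\le2$.
\item Every flat triangle at $v$ has charge at least $0$, and at least $1/2$ if it is torn.
\item If $v$ is mixing under $f$, the average charge of the corners at $v$ is at most $6\eta$.
\end{enumerate}
\end{definition}

A $\PO$-algorithm can test happiness in one round, and this test can be computed from $\ell$.

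For the lower bound we let algorithms know the whole triangle system. A \emph{rule of radius $T$} on $\Sr$ gives each point an independent random seed. It determines the label of each point $v$ by an arbitrary function, specific to $v$, of the inputs and seeds within distance $T$ of $v$.

\begin{thm}\label{thm:agree}
Let $\ell$ be a loop.
\begin{enumerate}
\item If $\ell$ is contractible, a local $\PO$-algorithm makes every point happy in every instance of $\LA_\ell$.
\item Suppose that $\ell$ is not contractible. For each $\Sr\in\Ef$ fix a rule of radius $T=o(\log n)$, where $n$ is the number of points. Then each sufficiently large $\Sr$ has a distribution of inputs with the following properties. Every input in its support admits a labelling in which all points are happy. With probability $1-o(1)$, the set $U$ of points that the rule leaves unhappy satisfies $\pi(U)\ge\eta/2$.
\end{enumerate}
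\end{thm}

The proof is given in Section~\ref{sec:agree}. We first derive the main theorem from it.

\section{Proof of Main Theorem}\label{sec:main}

Given $M$ and $\alpha$, let $\ell$ be the loop from Theorem~\ref{thm:loops}, and choose an integer $r\ge1$ with $r^2\ge4\alpha D/\eta$.

\subsection{The Packing Problem}

\paragraph{Proposals.}
A \emph{move} is a pair $(j,k)\in\{1,\dots,D\}\times\{1,2,3\}$. From a point, it leads through the triangle at port $j$ to the point at corner $k$, provided that the port exists. If $\omega$ is a sequence of moves that can be followed from $v$, we write $v\omega$ for its endpoint. A \emph{proposal} is a function $P$ that assigns a label of $\LA_\ell$ to each sequence of at most $r+1$ moves. Here a label lists $D$ charges, and those of missing ports are ignored. Enumerate the proposals as $P_1,\dots,P_N$.

\paragraph{Reading a Graph as a Triangle System.}
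Number the grid points $2,3,\dots,I$, and fix an integer $m>\max\{N,2(I+D)\}$. Let $\Gr$ be any graph of maximum degree $3$, and consider the subgraph induced by its nodes of degree $3$. A component of this subgraph is a \emph{block of type $i$ with $d$ connectors}, where $1\le i\le I$ and $1\le d\le D$, if
\begin{itemize}[noitemsep]
\item it is a path $s_1,\dots,s_m$,
\item each of $s_{i+1},\dots,s_{i+d}$ has a neighbour of degree $2$, called its connector,
\item all other edges that leave the path end in nodes of degree $1$.
\end{itemize}
The connectors lie in the first half of the path. Hence the direction of the path, the type, and the order of the connectors are determined by $\Gr$.

The blocks define an instance of $\LA_\ell$. Its points are the blocks of type $i\ge2$, with the $i$th grid point as input. Its triangles are the blocks of type $1$ that have exactly three connectors, all leading to points. These connectors are the corners. Corners and ports are numbered in the order in which they occur along the paths. The rest of $\Gr$ is ignored.

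A local $\PO$-algorithm can recover this instance. Indeed, a component is a path on $m$ nodes exactly when the tree of non-backtracking walks inside it, from any of its nodes, is such a path. The other conditions concern degrees at bounded distance. Consequently, a local $\PO$-algorithm on the triangle system can be simulated by a local $\PO$-algorithm on $\Gr$.

\paragraph{Feasible Sets.}
The nodes $s_1,\dots,s_N$ of a point $v$ are its \emph{items}. Let $X\subseteq V(\Gr)$. If $X$ contains the item $s_j$ of $v$, we say that $v$ is \emph{selected}, and that it \emph{proposes} the label $P_j(\omega)$ to the point $v\omega$ whenever this point is defined. The set $X$ is feasible for $\PI$ if
\begin{enumerate}[label=(F\arabic*),leftmargin=3.5em]
\item $X$ consists of items, at most one from each point,
\item no point is proposed two different labels,
\item every point within distance $r$ of a selected point is happy under the proposed labels.
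\end{enumerate}
Condition (F3) makes sense because a selected point proposes labels to all points within distance $r+1$. For the same reason, $X$ is feasible if and only if its subsets of size at most two are. The empty set is feasible, so $\PI$ is a packing problem.

Condition (F1) can be verified inside the blocks. To verify (F2) and (F3), each selected point sends its proposal along all sequences of at most $r+1$ moves, together with the sequence followed so far. Each point compares the labels that reach it. If some label has arrived in at most $r$ moves, the point also tests its happiness. This is a local $\PO$-algorithm, and it can be computed from $M$ and $\alpha$.

By (F1), no feasible set is larger than the number of points. A labelling in which all points are happy gives a feasible set of exactly this size: each point $v$ selects the proposal that lists the labels of the points $v\omega$, with a default label where $v\omega$ is undefined.

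\subsection{Halting Machines}

If $M$ halts, then $\ell$ is contractible. We simulate the algorithm of Theorem~\ref{thm:agree}(a) on $\Gr$. Each point then collects the labels along all sequences of at most $r+1$ moves and selects the corresponding item. This is a local $\PO$-algorithm, and its output is optimal.

\subsection{Non-Halting Machines}

Suppose that $M$ does not halt, and let $\Alg$ be a $\RAND$-algorithm with sublogarithmic running time. Take $\Sr\in\Ef$ with $n$ points. For an input $x$, let $\Gr_x$ be the graph that encodes $(\Sr,x)$, with one block for each point and each triangle, and one connector for each corner.

A block with $d$ connectors has $m$ nodes and $m+2-d$ pendant leaves, whatever its type. Thus $\Gr_x$ has $\Theta(n)$ nodes, and their number does not depend on $x$. Reserve fixed identifiers for each block with its leaves, and for each connector. The input $x(v)$ then affects only the block of $v$ and the edges at that block.

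We turn $\Alg$ into a rule on $\Sr$. The seed of a point supplies the random bits of its block, its connectors, and the triangles whose first corner it holds, including their leaves. Run $\Alg$ on $\Gr_x$ to obtain a set $X$. Give each point the first label proposed to it, in some fixed order of labels, or a default label if there is none. This rule has radius $o(\log n)$, whether or not $X$ is feasible.

Draw $x$ from the distribution of Theorem~\ref{thm:agree}(b). The optimum of $\PI$ on $\Gr_x$ is always $n$. With probability $1-o(1)$, the set $U$ of unhappy points has $\pi(U)\ge\eta/2$.

Suppose that this happens and that $X$ is feasible and non-empty. Let $W$ be the set of selected points, and let $\varphi(v)=\min\{r,\operatorname{dist}(v,W)\}$. This function is $0$ on $W$, and by (F3) it is $r$ on $U$. Hence its variance under $\pi$ is at least $r^2\pi(U)\pi(W)$. It changes by at most $1$ between neighbours, so by \eqref{eq:poincare} its variance is at most $1$. Therefore
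\[
|X|=|W|\le Dn\,\pi(W)\le\frac{2Dn}{\eta r^2}\le\frac n{2\alpha}.
\]
By averaging, there is a fixed input $x$ such that, with probability $1-o(1)$, the output of $\Alg$ on $\Gr_x$ is infeasible or has at most $n/(2\alpha)$ nodes. On this graph $\Alg$ finds an $\alpha$-approximation with probability $o(1)$. The expected size of its solution is at most $n/(2\alpha)+o(n)$, which is less than $n/\alpha$ for large $n$. This proves Theorem~\ref{thm:main}.\qed

\begin{remark}
The complements of the feasible sets of $\PI$ define a simple $\PO$-checkable \emph{covering} problem. If $M$ halts, a local $\PO$-algorithm solves it optimally. Otherwise, for $\alpha=2$, a local algorithm that always outputs a cover exceeds the optimum by at least $n/2$ in expectation on some $\Gr_x$. This graph has at most $Cn$ nodes, with $C$ computable from $M$, so the ratio is at least $1+1/(2C)$. Hence the local approximability of covering problems cannot be computed to arbitrary precision. We do not claim an arbitrarily large gap for them.
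\end{remark}

\section{Analysis of Certified Agreement}\label{sec:agree}

It remains to prove Theorem~\ref{thm:agree}.

\subsection{Contractible Loops}\label{ssec:upper}

Let $H_0\colon Q\to K$ be a continuous extension of $\ell$. Define a continuous map $H\colon[-2,2]^2\to K$ by
\[
H(p)=\begin{cases}
H_0(2p)&\text{if }\|p\|_\infty\le1/2,\\
\ell\bigl(p/\|p\|_\infty\bigr)&\text{if }\|p\|_\infty\ge1/2.
\end{cases}
\]
Put $\rho=1/(2L)\le1/2$. If $p'\in\partial Q$ and $\|p-p'\|_\infty\le\rho$, then $\|p\|_\infty\ge1/2$, and $p/\|p\|_\infty$ is within $2\rho$ of $p'$. Hence
\begin{equation}\label{eq:collar}
p'\in\partial Q,\quad\|p-p'\|_\infty\le\rho\quad\Longrightarrow\quad\|H(p)-\ell(p')\|\le1.
\end{equation}
By uniform continuity there is a $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
\|p-p'\|_\infty\le\gamma\quad\Longrightarrow\quad\|H(p)-H(p')\|\le1.
\end{equation}
We have no control over $\gamma$. It will affect the running time of the algorithm, but not the set of labels.

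Write $[s]=\max\{-1,\min\{1,s\}\}$. Until we assemble the labels, we treat the two coordinates of the input separately, so that $x(v)$ denotes a real number.

\paragraph{Smoothing.}
For a real function $z$ on the points, define
\[
\xi(v,u)=\Bigl[\frac{z(u)-z(v)}\gamma\Bigr],\qquad
e(v)=\E_v\,\xi(v,u),\qquad
b(v)=\frac{z(v)-x(v)}\rho.
\]
Think of $e(v)$ as the pull of the neighbours on $v$, and of $b(v)$ as the tension of a spring that ties $v$ to its input. We bring the two close to equilibrium.

\begin{lemma}\label{lem:smooth}
A local $\PO$-algorithm computes a function $z$ such that $|b(v)|\le1$ and $|e(v)-b(v)|\le\eta$ at every point. The values of $z$ lie in a finite set that does not depend on the instance.
\end{lemma}
\begin{proof}
Let $\theta=\gamma/(\gamma+\rho)$, and define an operator $\Psi$ by
\[
(\Psi z)(v)=(1-\theta)z(v)+\theta\bigl(x(v)+\rho\,e(v)\bigr).
\]
One application takes one round. The right-hand side is non-decreasing in $z(u)$ for $u\ne v$. It is also non-decreasing in $z(v)$, since its slope is at least $1-\theta-\theta\rho/\gamma=0$. For a constant $a$ we have $\Psi(z+a)=\Psi z+(1-\theta)a$. These facts imply
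\[
\|\Psi z-\Psi z'\|_\infty\le(1-\theta)\|z-z'\|_\infty.
\]

Choose $J$ with $(1-\theta)^J\le\eta$, and let $z=\Psi^Jx$. As $|e(v)|\le1$, the condition $\|z-x\|_\infty\le\rho$ is preserved by $\Psi$, and so $|b(v)|\le1$. Since $\|\Psi x-x\|_\infty\le\theta\rho$, we have $\|\Psi z-z\|_\infty\le\eta\theta\rho$. But $\Psi z-z=\theta\rho(e-b)$, which gives the second inequality. Finally, there are finitely many possible inputs and degrees, so $J$ rounds can produce only finitely many values.
\end{proof}

\paragraph{Charges.}
Fix this $z$. To a corner at $v$ whose triangle has its other corners at $u$ and $w$, assign the number
\begin{equation}\label{eq:charge}
c=\xi(v,u)\,\xi(v,w)-\tfrac12\,b(v)\bigl(\xi(v,u)+\xi(v,w)\bigr)\in[-2,2].
\end{equation}
We bound these numbers from below on each triangle, and from above at each point.

\begin{lemma}\label{lem:triangle}
On a flat triangle, the three values of $c$ add up to at least $-\eta$. They add up to at least $3/4-\eta$ if two of its points have $z$-values that differ by $\gamma$ or more.
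\end{lemma}
\begin{proof}
Sort the three corners by $z$, and let the two consecutive gaps be $\gamma s$ and $\gamma t$, with $s,t\ge0$. The first term of \eqref{eq:charge} is $[s][s+t]$ at the lowest corner, $-[s][t]$ at the middle corner, and $[t][s+t]$ at the highest corner. The sum is
\[
[s][s+t]+[t]\bigl([s+t]-[s]\bigr)\ge0.
\]
If $s+t\ge1$, it equals $1-(1-[s])(1-[t])$. In that case $[s]+[t]\ge1$, so the product is at most $1/4$ and the sum is at least $3/4$.

As $\xi(u,v)=-\xi(v,u)$, the second terms of \eqref{eq:charge} add up to
\[
\frac12\sum\bigl(b(u)-b(v)\bigr)\xi(v,u)
=\frac1{2\rho}\sum\Bigl(\bigl(z(u)-z(v)\bigr)-\bigl(x(u)-x(v)\bigr)\Bigr)\xi(v,u),
\]
where the sums run over the three unordered pairs of corners. We have $(z(u)-z(v))\,\xi(v,u)\ge0$, and $|x(u)-x(v)|\le1/q$ by flatness. The total is therefore at least $-3/(2\rho q)=-3L/q=-\eta$.
\end{proof}

\begin{lemma}\label{lem:point}
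Suppose that $v$ is mixing under a colouring $f$, and that any two points of the same colour within distance $1$ of $v$ have the same $z$-value. Then $\E_v\,c\le2\eta$.
\end{lemma}
\begin{proof}
On the points within distance $1$ of $v$, the function $u\mapsto\xi(v,u)$ depends only on $f(u)$. Thus \eqref{eq:mix} applies to it. By Lemma~\ref{lem:smooth},
\[
\E_v\,c\le e(v)^2+\eta-b(v)e(v)\le\eta+|e(v)-b(v)|\le2\eta.\qedhere
\]
\end{proof}

\paragraph{The Labels.}
Run the algorithm of Lemma~\ref{lem:smooth} on both coordinates. Each point obtains a vector $z(v)$ with $\|z(v)-x(v)\|_\infty\le\rho$, and each corner obtains two numbers $c_1,c_2$. The labels are as follows.
\begin{itemize}
\item The position $y(v)$ is an element of $Y$ within distance $1$ of $H(z(v))$, chosen by a fixed rule.
\item The colours are chosen in phases, one for each of the finitely many possible vectors $z(v)$. In its phase, a point takes the smallest colour that no point within distance $2$ has taken in an earlier phase. At most $(2D+1)^2$ points, including itself, lie within this distance, so a colour is available.
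\item The charge of a corner is $c_1+c_2+\eta$, rounded up to a multiple of $\eta$. It lies in $[-5,5]$.
\end{itemize}
Points with equal vectors act simultaneously and need not be told apart. Hence this is a local $\PO$-algorithm.

Condition (H1) follows from \eqref{eq:collar}. For (H2), Lemma~\ref{lem:triangle} shows that a flat triangle has charge at least $-2\eta+3\eta\ge0$. If it is torn, then two of its values $H(z(v))$ are more than $1$ apart. By \eqref{eq:gamma}, the corresponding vectors differ by more than $\gamma$ in some coordinate, and the charge is at least $3/4$. For (H3), points within distance $2$ of each other receive different colours whenever their vectors differ. So Lemma~\ref{lem:point} applies to both coordinates at every point that is mixing under $f$, and the average charge there is at most $2\eta+2\eta+2\eta=6\eta$. This proves Theorem~\ref{thm:agree}(a).\qed

\subsection{Non-Contractible Loops}\label{ssec:lower}

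Let $\Sr\in\Ef$ have $n$ points, and fix a rule of radius $T=o(\log n)$.

\paragraph{The Inputs.}
For $p\in Q$ we define a random input. Each point, independently, rounds each coordinate $p_i$ to a multiple of $1/q$, choosing the multiple $a$ with probability $\max\{0,1-q|p_i-a|\}$. We write $\E^p$ for the expectation over this input and the seeds. The distribution of the input depends continuously on $p$.

All inputs lie in one cell of the grid, so all triangles are flat. There is also a labelling in which all points are happy. If some input $x_0$ lies on $\partial Q$, choose $y_0\in Y$ within distance $1$ of $\ell(x_0)$; otherwise choose any $y_0\in Y$. Give all points position $y_0$, colour $1$, and zero charges. Then (H1) holds because $L/q\le1$, and (H2) and (H3) are immediate.

\paragraph{Few Errors Imply Few Torn Triangles.}
Consider any labelling for such an input. Let $\beta=\pi(U)$ be the measure of the unhappy points, and let $\tau$ be the fraction of torn triangles.

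Every point of $\Sr$ is mixing under every colouring. By (H3), the average charge of all corners is at most $6\eta+5\beta$, and so the average charge of a triangle is at most $18\eta+15\beta$. A triangle that violates (H2) has all its corners at unhappy points, so at most a $\beta$ fraction of the triangles do. Each of them falls short by at most $15+1/2$. Hence the average charge of a triangle is at least $\tau/2-31\beta/2$. Together,
\begin{equation}\label{eq:torn}
\tau\le36\eta+61\beta.
\end{equation}

\paragraph{Concentration.}
Let $Z_v$ be either the position of $v$ or the indicator that $v$ is unhappy. In both cases $Z_v$ ranges over a set of diameter at most $R$, and it is determined by the inputs and seeds within distance $T+1$ of $v$. Thus $Z_v$ and $Z_{v'}$ are independent when $\operatorname{dist}(v,v')>2T+2$. It follows that
\begin{equation}\label{eq:conc}
\E^p\Bigl\|\sum_v\pi(v)\bigl(Z_v-\E^pZ_v\bigr)\Bigr\|^2\le R^2(2D+1)^{2T+2}\,\frac Dn=o(1),
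\end{equation}
uniformly in $p$. We take $n$ so large that this bound is at most $1$.

\paragraph{Contracting the Loop.}
We claim that $\E^p\beta>\eta$ for some $p\in Q$. Suppose, to the contrary, that $\E^p\beta\le\eta$ for all $p$. Let $\bar y=\sum_v\pi(v)y(v)$, and define
\[
h(p)=\E^p\,\bar y.
\]
There are finitely many inputs and their probabilities are continuous in $p$, so $h$ is continuous on $Q$.

First, $h$ takes its values in $K^+$. By \eqref{eq:torn}, $\E^p\tau\le97\eta\le1/R^2$. The right-hand side of \eqref{eq:poincare} is an average over two random corners of a uniformly random triangle. Therefore
\[
\E^p\sum_v\pi(v)\|y(v)-\bar y\|^2\le9+R^2\,\E^p\tau\le10.
\]
By \eqref{eq:conc}, $\E^p\|\bar y-h(p)\|^2\le1$. Adding the two bounds gives
\[
\E^p\sum_v\pi(v)\|y(v)-h(p)\|^2\le11.
\]
Hence some element of $Y\subseteq K$ is within distance $\sqrt{11}<4$ of $h(p)$.

Second, $h$ is close to $\ell$ on the boundary. Let $p\in\partial Q$. One coordinate of $p$ is $\pm1$, and rounding leaves it unchanged. So every input $x(v)$ lies on $\partial Q$, and $\|\ell(x(v))-\ell(p)\|\le L/q\le1$. By (H1), happy points have positions within distance $3$ of $\ell(p)$. All other points have positions within distance $R$ of it. Thus
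\[
\|h(p)-\ell(p)\|\le3+R\eta\le4.
\]

The straight-line homotopy from $\ell$ to the restriction of $h$ to $\partial Q$ therefore stays in $K^+$. Since $h$ is defined on all of $Q$, the loop $\ell$ is contractible in $K^+$. Composing with the retraction $K^+\to K$ contracts $\ell$ in $K$, contrary to our assumption.

Choose $p$ with $\E^p\beta>\eta$. By \eqref{eq:conc} and Chebyshev's inequality, $\beta\ge\eta/2$ with probability $1-o(1)$. This proves Theorem~\ref{thm:agree}(b).\qed

\end{document}
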